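\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\W}{\bm{W}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bD}{\bm{D}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{The Exact RIP Threshold for Low Rank Matrix Recovery at Every Stationary Point of $L_{*-F}$ Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider recovering a matrix of rank at most $r$ from linear measurements by minimizing the nuclear norm minus the Frobenius norm ($L_{*-F}$). Li and Zhang proved that the global minimizer of this nonconvex problem is the desired matrix when the isometry constant $\delta_{4r}$ lies below a bound that grows from $0.108$ to $0.414$ with $r$. We weaken the hypothesis and strengthen the conclusion. For an explicit number $\delta^*(r,s)$, the condition $\delta_s<\delta^*(r,s)$ makes the desired matrix the only \emph{stationary point}. This threshold is exact for each individual rank $r$ and each order $s\ge(4r+1+\sqrt{4r+1})/3$: a spurious stationary point can occur at equality, and a spurious strict local minimizer at any larger value. For $s=4r$ the threshold always exceeds $0.722$ and tends to $\sqrt3/2$. Under the same condition we bound the recovery error at every stationary point of the noisy constrained model and of the regularized model. The proofs rest on a necessary and sufficient null space condition for the absence of spurious stationary points, and on a new inequality for null vectors of restricted isometries.
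\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{ow} rank matrix recovery asks for a matrix $\X^o\in\mathbb{R}^{m\times n}$, of small or approximately small rank, given the data
\begin{equation}\label{data}
\bm b=\A(\X^o)+\bm\xi,\qquad \|\bm\xi\|_2\le\epsilon .
\end{equation}
Here $\A:\mathbb{R}^{m\times n}\to\mathbb{R}^M$ is a known linear map and $\bm\xi$ is noise. The standard convex method minimizes the nuclear norm \cite{RFP}. A popular nonconvex alternative is the $L_{*-F}$ penalty
\[
f(\X):=\|\X\|_*-\|\X\|_F .
\]
It gives rise to a noise-free model, a noisy constrained model and, for $\lambda>0$, a regularized model:
\begin{align}
&\min_{\X}\ f(\X)\quad\text{s.t. }\A(\X)=\bm b,\label{P0}\\
&\min_{\X}\ f(\X)\quad\text{s.t. }\|\A(\X)-\bm b\|_2\le\epsilon,\label{Pe}\\
&\min_{\X}\ f(\X)+\frac1{2\lambda}\|\A(\X)-\bm b\|_2^2.\label{Pl}
\end{align}
Guarantees for these models are usually expressed through the restricted isometry property (RIP).

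\begin{definition}[\cite{CP}]
The isometry constant $\delta_s$ of $\A$ is the least $\delta\ge0$ such that $(1-\delta)\|\X\|_F^2\le\|\A(\X)\|_2^2\le(1+\delta)\|\X\|_F^2$ whenever $\rank(\X)\le s$.
\end{definition}

Since $f$ is nonconvex, a guarantee for global minimizers need not apply to what an algorithm returns. The difference of convex functions algorithm (DCA) \cite{DCA}, for example, is in general only known to approach stationary points.

\begin{definition}\label{stat}
Put $\Z(\Y):=\Y/\|\Y\|_F$ for $\Y\ne0$ and $\Z(0):=0$. A feasible matrix $\Y$ is a \emph{stationary point} of \eqref{P0}, \eqref{Pe} or \eqref{Pl} if it solves the convex problem obtained on replacing $f(\X)$ by $f_{\Y}(\X):=\|\X\|_*-\langle \Z(\Y),\X\rangle$.
\end{definition}

For $\Y\neq0$ this is the usual first-order condition. Every local or global minimizer is stationary, because $f_{\Y}\ge f$ with equality at $\Y$. This paper determines how large $\delta_s$ may be if all stationary points are to recover $\X^o$. For integers $r\ge1$ and $s\ge r+2$, define
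\begin{equation}\label{thr}
\delta^*(r,s):=\min_{j\in\mathbb Z,\ j>s-r}\ \frac{(j-\sqrt j)^2+r(s-r)}{(j-\sqrt j)^2+r(2j-s+r)} .
\end{equation}

\subsection{Relation to Existing Work}
Yin et al.\ \cite{YLHX} gave an RIP analysis of the vector penalty $\ell_1-\ell_2$ and studied DCA for it. Ge, Chen and Ng \cite{GCN} later improved the RIP conditions. For matrices, sufficient conditions were obtained by Ma, Lou and Huang \cite{MLH} and by Cai \cite{Cai}. Our starting point is the main theorem of Li and Zhang \cite{LZ}. It states that a matrix of rank at most $r$ is the unique global minimizer of \eqref{P0} if, for some admissible integer $q\ge2$,
\begin{equation}\label{LZgen}
\delta_{\max\{r+\lceil 3q/2\rceil,\,2q\}}<c_q\,(1-\delta_{2r+q}),\qquad c_q:=\frac{\sqrt q-1}{\sqrt2(\sqrt{2r}+1)} .
\end{equation}
The choice $q=2r$ gives
\begin{equation}\label{LZ4}
\delta_{4r}<\frac{\sqrt{2r}-1}{\sqrt{2r}-1+\sqrt2(\sqrt{2r}+1)} .
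\end{equation}
They also bound the error of the global minimizers of \eqref{Pe} and \eqref{Pl}.

For $\ell_1$ and nuclear norm minimization, Cai and Zhang \cite{CZ} proved that $\delta_s<\sqrt{1-r/s}$ suffices when $s\ge4r/3$, and that this bound is sharp as $r\to\infty$. Regularized versions appear in \cite{WZW,Zhang}. Tran and Webster \cite{TW} showed that the $\ell_1$ null space property implies exact recovery by $\ell_1-\ell_2$ minimization, so the Cai--Zhang bound carries over to global minimizers in the vector case. Their result does not cover other stationary points. Guarantees beyond global minimizers are known for other nonconvex formulations, such as separable penalties \cite{LW} and the factored matrix LASSO \cite{MZ}. We know of no earlier sharp guarantee of this kind for $L_{*-F}$ or $\ell_1-\ell_2$. Our contributions are the following.
\begin{itemize}
\item We characterize, by a condition on $\ker\A$, the maps for which \eqref{P0} has no spurious stationary point (Theorem~\ref{nsp}).
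\item We prove that $\delta_s<\delta^*(r,s)$ implies this condition. The constant cannot be increased for any $r$ and any $s\ge(4r+1+\sqrt{4r+1})/3$ (Theorem~\ref{main}). This range contains $s=4r$ for all $r$, and $s=2r$ for all $r\ge2$. Every map satisfying \eqref{LZgen} satisfies our hypothesis at a suitable order; Table~\ref{tab} shows the size of the gain.
\item Under the same hypothesis we bound the error at every stationary point of \eqref{Pe} and \eqref{Pl} (Theorems~\ref{noisy} and~\ref{reg}). We also show that DCA solves \eqref{P0} in finitely many steps from any feasible start (Corollary~\ref{dca}).
\end{itemize}
Exactness refers to recovery at all stationary points. We do not claim that $\delta^*$ is optimal if only global minimizers are considered.

\begin{table}[ht]
\centering
\caption{Admissible isometry constants, truncated to three decimals}\label{tab}
\begin{tabular}{lcccccc}
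\toprule
$r$ & 1 & 2 & 3 & 5 & 10 & $\to\infty$\\
\midrule
Bound \eqref{LZ4} on $\delta_{4r}$ (global minimizers) & 0.108 & 0.190 & 0.229 & 0.268 & 0.309 & 0.414\\
$\delta^*(r,4r)$ (all stationary points) & 0.722 & 0.779 & 0.800 & 0.818 & 0.834 & 0.866\\
$\delta^*(r,2r)$ (all stationary points) & -- & 0.492 & 0.538 & 0.582 & 0.623 & 0.707\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}
The singular values of $\X$ are $\sigma_1(\X)\ge\sigma_2(\X)\ge\cdots$, extended by zeros, and $\sigma(\X)$ is the vector of the first $\min\{m,n\}$ of them. A singular value decomposition (SVD) is written $\X=\bm U\mathcal D(\sigma(\X))\bm V^\top$. Its truncation to the first $r$ terms is $\X_r$, and $\X_{r_c}:=\X-\X_r$. The operator norm is $\|\cdot\|$, the coordinate vectors are $\bm e_i$, and $x_+:=\max\{x,0\}$. For a vector we put $f(\bm x):=\|\bm x\|_1-\|\bm x\|_2$. On the nonnegative orthant, this function is nondecreasing in each coordinate with slope at most one.

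We use two classical inequalities \cite{HJ}. Mirsky's inequality is $\sum_i|\sigma_i(\X)-\sigma_i(\X')|\le\|\X-\X'\|_*$. Weyl's inequality gives $\sigma_{i+j}(\X)\le\sigma_i(\X')$ whenever $\rank(\X-\X')\le j$.

Let $\G(\Y):=\{\W-\Z(\Y):\W\in\partial\|\Y\|_*\}$. By convex optimality, a stationary point $\Y$ admits $\bm G\in\G(\Y)$ such that
\begin{align}
&\langle\bm G,\Y-\X\rangle\le0\ \text{ for all feasible }\X &&\text{in problems \eqref{P0} and \eqref{Pe}},\label{kkt1}\\
&\lambda\bm G+\A^*(\A(\Y)-\bm b)=0 &&\text{in problem \eqref{Pl}}.\label{kkt2}
\end{align}

\section{Main Results on Constrained Minimization}
We first reduce the question about stationary points to a question about $\ker\A$. We then answer the latter in terms of the RIP.

\subsection{Links Between Stationary Points and the Null Space}
The relevant quantity is
\[
\Psi(\bH):=\|\bH_{r_c}\|_*-\|\bH_{r_c}\|_F-\|\bH_r\|_* .
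\]
Both $f$ and $\Psi$ have slope at most one in absolute value in each singular value. By Mirsky's inequality, both are $1$-Lipschitz for the nuclear norm.

\begin{lemma}\label{slope}
Let $\rank(\X)\le r$, let $\Y$ be arbitrary and let $\bm G\in\G(\Y)$. Then $\|\bm G\|\le1$ and
\[
\langle\bm G,\Y-\X\rangle\ge\Psi(\Y-\X).
\]
\end{lemma}
\begin{proof}
Put $\bH=\Y-\X$ and $h_i=\sigma_i(\bH)$. Write $\bm G=\W-\Z(\Y)$, and let $\Z(\Y)=\sum_{i=1}^\rho z_i\bm u_i\bm v_i^\top$ be an SVD, where $\rho=\rank(\Y)\ge0$. Set $z_0=1$ and $z_i=0$ for $i>\rho$. For $0\le j\le\rho$ define
\[
\pi_j=z_j-z_{j+1},\qquad \bP_j=\bm I-\sum_{i=1}^j\bm u_i\bm u_i^\top .
\]
The $\pi_j$ are nonnegative and sum to one. Since $\W\in\partial\|\Y\|_*$, we have $\|\W\|\le1$ and $\bm u_i^\top\W=\bm v_i^\top$. Hence
\[
\bm G=\sum_{j=0}^\rho\pi_j\bP_j\W ,
\]
and in particular $\|\bm G\|\le1$.

For each $j$ we have $\langle\W,\bP_j\Y\rangle=\|\bP_j\Y\|_*$. Apply Mirsky's inequality to $\bP_j\bH$ and $-\bP_j\X$, as in \cite{OMFH}. Since $\rank(\bP_j\X)\le r$, we get
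\[
\langle\bP_j\W,\bH\rangle\ge\|\bP_j\Y\|_*-\|\bP_j\X\|_*
\ge\sum_{i>r}\sigma_i(\bP_j\bH)-\sum_{i\le r}\sigma_i(\bP_j\bH)
\ge\sum_{i>r+j}h_i-\sum_{i\le r}h_i .
\]
The last step uses $h_{i+j}\le\sigma_i(\bP_j\bH)\le h_i$. Averaging with the weights $\pi_j$ gives
\[
\langle\bm G,\bH\rangle\ge\sum_{i\ge1}(1-z_i)h_{r+i}-\sum_{i\le r}h_i .
\]
As $\sum_{i\ge1}z_i^2\le1$, the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

The next theorem shows that nothing is lost in passing to $\Psi$.

\begin{theorem}\label{nsp}
For a linear map $\A$ the following are equivalent.
\begin{enumerate}
\item[(a)] Every $\X^o$ of rank at most $r$ is the only stationary point of \eqref{P0} with $\bm b=\A(\X^o)$.
\item[(b)] $\Psi(\bH)>0$ for all $\bH\in\ker\A\setminus\{0\}$.
\end{enumerate}
When they hold, $\X^o$ is also the unique global minimizer.
\end{theorem}
\begin{proof}
Assume (b). If $\Y$ is stationary, then \eqref{kkt1} and Lemma~\ref{slope} give $\Psi(\Y-\X^o)\le0$, so $\Y=\X^o$. Moreover $f(\bH)\ge\Psi(\bH)>0$ on $\ker\A\setminus\{0\}$, and $f(\X^o+\bH)\ge f(\bH)-\|\X^o\|_*$. By homogeneity, $f$ is coercive on the feasible set. A global minimizer therefore exists. It is stationary, so it equals $\X^o$.

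Now assume that (b) fails. If $\ker\A$ contains a nonzero $\X^o$ of rank at most $r$, then $0$ is a stationary point different from $\X^o$. Otherwise, let $\bH$ minimize $f(\bH_{r_c})/\|\bH_r\|_*$ over the unit sphere of $\ker\A$, and let $\varrho\in[0,1]$ be the minimum. In the singular bases of $\bH$, write $\bH=\diag(\bH_{11},\bH_{22})$. Here $\bH_{11}$ is the $r\times r$ diagonal matrix of the leading singular values. It is invertible, $\bH_{22}\ne0$, and $f(\bH_{22})=\varrho\Tr\bH_{11}$. Put
\[
\X^o=\diag(-\bH_{11},0),\qquad \Y=\diag(0,\bH_{22})=\X^o+\bH .
\]
We show that $\Y$ is stationary. Let $\bD\in\ker\A$ have blocks $\bD_{ij}$, and let $\tau>0$ be small. The Schur complement of the leading block of $\bH+\tau\bD$ is $\bm S_\tau=\bH_{22}+\tau\bD_{22}+O(\tau^2)$, and $\bH+\tau\bD-\diag(0,\bm S_\tau)$ has rank $r$. Weyl's inequality, the monotonicity of $f$ and the minimality of $\varrho$ give
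\[
f(\bm S_\tau)\ge f\big((\bH+\tau\bD)_{r_c}\big)\ge\varrho\,\|(\bH+\tau\bD)_r\|_*\ge\varrho\Tr(\bH_{11}+\tau\bD_{11})\ge f(\bH_{22})-\tau\|\bD_{11}\|_* .
\]
Deleting the off-diagonal blocks does not increase the nuclear norm, and $\langle\Z(\Y),\Y+\tau\bD\rangle\le\|\bH_{22}+\tau\bD_{22}\|_F$. Consequently
\[
f_{\Y}(\Y+\tau\bD)\ge\tau\|\bD_{11}\|_*+f(\bH_{22}+\tau\bD_{22})\ge f_{\Y}(\Y)-O(\tau^2).
\]
Thus the convex function $f_{\Y}$ has a nonnegative derivative at $\Y$ in every feasible direction. So $\Y\ne\X^o$ is stationary, and (a) fails.
\end{proof}

\subsection{Exact Recovery Theory}
The main technical tool is the following inequality. Its proof uses the idea of Cai and Zhang \cite{CZ} of comparing two families of sparse vectors generated by the vertices of a polytope. It also uses a two-coordinate rounding step, known in optimization as pipage rounding \cite{AS}. The new ingredient is the choice of a level $\beta$, with different treatment of the entries above and below it.

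\begin{lemma}\label{level}
Let $r,k\ge1$ be integers, $s=r+k$, $0<\ell<1$ and $\mu=1-\ell$. Let the matrix $\bm B$ satisfy $\ell\|\bm x\|_2^2\le\|\bm B\bm x\|_2^2\le\|\bm x\|_2^2$ for all $s$-sparse $\bm x$. Suppose that $\bm B\bm h=0$ and $\bm h=\bm a+\bm g$, where $\bm a\ne0$ is $r$-sparse, $\bm g\ge0$, and $\bm a,\bm g$ have disjoint supports. Then there is $\beta>0$ such that
\begin{equation}\label{levelineq}
\ell\|\bm a\|_2^2\le\mu\beta\sum_i\min\{g_i,\beta\}-k\beta^2 .
\end{equation}
\end{lemma}
\begin{proof}
Put $R(\bm x,\bm y)=\langle\bm x,\bm y\rangle-\langle\bm B\bm x,\bm B\bm y\rangle$ and $R(\bm x)=R(\bm x,\bm x)$. Then $0\le R(\bm x)\le\mu\|\bm x\|_2^2$ for $s$-sparse $\bm x$. Since $\bm B\bm h=0$, every $\bm v$ satisfies
\begin{equation}\label{ident}
R(\bm v)-R(\bm v-\mu\bm h)=2\mu\langle\bm v,\bm h\rangle-\mu^2\|\bm h\|_2^2 .
\end{equation}
Let $I$ be the support of $\bm g$.

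\emph{Step 1: rounding.} For real numbers $c_i$ and for $\bm p\in[0,1]^I$ with $\sum p_i\le k$, we claim that
\begin{equation}\label{round}
R\Big(\bm a+\sum_{i\in I}p_ic_i\bm e_i\Big)\le\mu\Big(\|\bm a\|_2^2+\sum_{i\in I}p_ic_i^2\Big).
\end{equation}
The left side minus the right side is a convex function of $\bm p$ along each of the directions $\bm e_i-\bm e_j$ and $\bm e_i$, because $R\ge0$ on $2$-sparse vectors. While two coordinates $p_i,p_j$ are fractional, we can therefore move along $\pm(\bm e_i-\bm e_j)$ until one of them is $0$ or $1$, without decreasing this function. A last fractional coordinate is treated in the same way along $\pm\bm e_i$. We arrive at a $0/1$ vector with at most $k$ ones. There \eqref{round} is the upper bound for $R$ on $s$-sparse vectors.

\emph{Step 2: choice of the level.} Suppose that $\mu|I|\le k$. Apply \eqref{round} with $p_i=\mu$ and $c_i=g_i$, and \eqref{ident} with $\bm v=\bm a+\mu\bm g$. Since $R(\bm v-\mu\bm h)=R(\ell\bm a)\ge0$, we obtain $\ell\|\bm a\|_2^2\le0$, a contradiction. Hence $\mu|I|>k$.

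The right side of \eqref{levelineq} is therefore positive for small $\beta>0$, and it tends to $-\infty$ as $\beta\to\infty$. Let $\beta$ maximize it, and rescale $\bm h$ so that $\beta=1$. The signs of the two one-sided derivatives give
\[
\mu\,\#\{i:g_i>1\}+\frac\mu2\sum_{g_i\le1}g_i\ \le\ k\ \le\ \mu\,\#\{i:g_i\ge1\}+\frac\mu2\sum_{g_i<1}g_i .
\]
So there is $\bm p\in[0,1]^I$ with $\sum p_i=k$ and
\[
p_i=\mu\ \text{ if }g_i>1,\qquad p_i=\mu g_i/2\ \text{ if }g_i<1,\qquad p_i\in[\mu/2,\mu]\ \text{ if }g_i=1 .
\]
By raising the coordinates of the last kind one at a time, we can arrange that at most one index, denoted by $o$, has $\mu/2<p_o<\mu$. Put $c_i=\max\{g_i,1\}$ and $S=\{i\in I:g_i\le1,\ p_i=\mu g_i/2\}$, and define
\begin{equation}\label{vw}
\bm v=\bm a+\sum_{i\in I}p_ic_i\bm e_i,\qquad
\bm w=\ell\bm a-\sum_{i\in S}p_i\bm e_i-(\mu-p_o)\bm e_o .
\end{equation}
The last term is omitted if $o$ does not exist. Checking each coordinate shows that $\bm w=\bm v-\mu\bm h$.

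\emph{Step 3: comparison.} We claim that
\begin{equation}\label{comp}
R(\bm v)-R(\bm w)\le\mu\Big(\|\bm a\|_2^2+\sum_{i\in I}p_ic_i^2\Big).
\end{equation}
In \eqref{vw}, let $(p_i)_{i\in S}$ vary over $[0,1]^S$ with its sum held fixed. As $c_i=1$ on $S$, neither $\bm v+\bm w$ nor the right side of \eqref{comp} changes. Thus $R(\bm v)-R(\bm w)=R(\bm v+\bm w,\bm v-\bm w)$ is affine on this polytope. It suffices to prove \eqref{comp} at a vertex, where at most one $p_i$ with $i\in S$ is fractional.

If $\bm w$ is $s$-sparse at the vertex, then $R(\bm w)\ge0$ and \eqref{round} applies. Suppose it is not. Since $\sum p_i=k$, this forces the following: the index $o$ exists, some $i\in S$ has fractional $p_i$, and exactly $k-1$ coordinates in $S$ equal one. In particular $p_o+p_i\le1$.

For $x,y>0$, consider replacing $x\bm e_o+y\bm e_i$ by $(x+y)\bm e_o$ with probability $x/(x+y)$, and by $(x+y)\bm e_i$ otherwise. This adds a random multiple of $\bm d=\bm e_o-\bm e_i$ with mean zero and variance $xy$. Apply the operation to $\bm v$ and to $-\bm w$, obtaining $\bm v'$ and $-\bm w'$. Then
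\[
\mathbb E R(\bm v')=R(\bm v)+p_op_iR(\bm d),\qquad \mathbb E R(\bm w')=R(\bm w)+(\mu-p_o)p_iR(\bm d).
\]
The vector $\bm w'$ is $s$-sparse, $R(\bm d)\ge0$, and $p_o\ge\mu-p_o$. Hence $R(\bm v)-R(\bm w)\le\mathbb E R(\bm v')$. Since $p_o+p_i\le1$ and $c_o=c_i=1$, inequality \eqref{round} bounds each value of $R(\bm v')$ by the right side of \eqref{comp}. This proves the claim.

\emph{Step 4: conclusion.} Return to the vector $\bm p$ of Step 2. Combining \eqref{ident} with \eqref{comp} gives
\[
\ell\|\bm a\|_2^2\le\sum_{i\in I}\big(p_ic_i^2-2p_ic_ig_i+\mu g_i^2\big).
\]
In each of the cases $g_i>1$, $g_i<1$ and $g_i=1$, the summand equals $\mu\min\{g_i,1\}-p_i$. Summing yields \eqref{levelineq}.
\end{proof}

For the rest of the paper, fix $r\ge1$ and $s\ge r+2$, and set
\begin{equation}\label{ell}
k=s-r,\qquad \omega_j=j-\sqrt j,\qquad \ell_j=\frac{r(j-k)}{\omega_j^2+rj},\qquad \ell=\max_{j\in\mathbb Z,\ j>k}\ell_j,\qquad \mu=1-\ell .
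\end{equation}
The maximum is attained because $\ell_j\to0$. We have $0<\ell<1$, and \eqref{thr} reads $\delta^*(r,s)=(1-\ell)/(1+\ell)$. The next lemma explains why only integers $j$ matter.

\begin{lemma}\label{interp}
Every $\bm g\ge0$ and $\beta>0$ satisfy
\[
\mu\beta\sum_i\min\{g_i,\beta\}-k\beta^2\le\frac\ell r f(\bm g)^2 .
\]
\end{lemma}
\begin{proof}
By homogeneity and monotonicity we may assume that $\beta=1$ and $0\le g_i\le1$. Write $x=\sum g_i=N+\theta$ with $N=\lfloor x\rfloor$, and put $\nu=\theta(1-\theta)$. If $x\le2$, the left side is negative because $k\ge2$. So let $N\ge2$. Since $\|\bm g\|_2^2\le N+\theta^2=x-\nu$, we have $f(\bm g)\ge F:=x-\sqrt{x-\nu}\ge0$.

Let $J\in\{N,N+1\}$ be random with mean $x$, and hence with variance $\nu$. Taylor's formula gives
\[
\mathbb EJ^{3/2}\ge x^{3/2}+\frac{3\nu}{8\sqrt{N+1}},\qquad x\sqrt{x-\nu}\le x^{3/2}-\frac{\nu\sqrt x}2 .
\]
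Therefore
\begin{equation}\label{Fgap}
F^2-\mathbb E\omega_J^2=2\big(\mathbb EJ^{3/2}-x\sqrt{x-\nu}-\nu\big)\ge\nu\Big(\sqrt x+\frac3{4\sqrt{N+1}}-2\Big).
\end{equation}
By \eqref{ell}, the numbers $T_j:=\ell\omega_j^2/r-\mu j+k$ are nonnegative for all integers $j\ge0$. Also
\[
\frac\ell rF^2-(\mu x-k)=\mathbb ET_J+\frac\ell r\big(F^2-\mathbb E\omega_J^2\big).
\]
If $N\ge3$, the right side of \eqref{Fgap} is nonnegative and we are done. If $N=2$, it is at least $-\nu$, while $\mathbb ET_J\ge(1-\theta)T_2\ge2\ell(1-\theta)\ge\ell\nu/r$.
\end{proof}

When $\delta_s<\delta^*(r,s)$, the following two constants are positive:
\begin{equation}\label{const}
\gamma:=\frac{\sqrt{1-\delta_s}-\sqrt{\ell(1+\delta_s)}}{1+\sqrt\ell},\qquad
C:=\frac{1+\sqrt{1+\delta_s}/\gamma}{\sqrt{r+1}-1}.
\end{equation}

\begin{lemma}\label{robust}
If $\delta_s<\delta^*(r,s)$, then every $\bH\in\mathbb R^{m\times n}$ satisfies
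\[
\|\bH\|_F\le\gamma^{-1}\|\A(\bH)\|_2+C\,\Psi(\bH)_+ .
\]
\end{lemma}
\begin{proof}
Let $\bH=\bm U\mathcal D(\bm h)\bm V^\top\neq0$ be an SVD. Write $\bm h=\bm a+\bm g$, where $\bm a$ consists of the first $r$ entries. Then $\Psi(\bH)=f(\bm g)-\|\bm a\|_1$.

First let $\Psi(\bH)<0$, and suppose that $\|\A(\bH)\|_2\le\gamma\|\bH\|_F$. Define
\[
\bm B\bm x=\frac1{\sqrt{1+\delta_s}+\gamma}\Big(\A\big(\bm U\mathcal D(\bm x)\bm V^\top\big)-\frac{\langle\bm x,\bm h\rangle}{\|\bm h\|_2^2}\A(\bH)\Big).
\]
Then $\bm B\bm h=0$. Since $\sqrt{1-\delta_s}-\gamma=\sqrt\ell\,(\sqrt{1+\delta_s}+\gamma)$, the matrix $\bm B$ satisfies the hypothesis of Lemma~\ref{level}. Lemmas~\ref{level} and~\ref{interp} give $\|\bm a\|_1\le\sqrt r\|\bm a\|_2\le f(\bm g)$, a contradiction. This proves the lemma for $\Psi(\bH)<0$. The case $\Psi(\bH)=0$ follows by increasing $h_1$ slightly and passing to the limit.

Now let $\Psi(\bH)>0$. Then $\|\bm g\|_1>\|\bm a\|_1+\|\bm g\|_2\ge(r+1)\|\bm g\|_\infty$. The polytope $\{\bm p:0\le p_i\le1,\ \sum p_i=r+1\}$ has $0/1$ vertices. So $\bm g$ is a convex combination of $(r+1)$-sparse vectors of Euclidean norm $L:=\|\bm g\|_1/\sqrt{r+1}$. Consequently
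\[
\|\bH_{r_c}\|_F\le L,\qquad\|\A(\bH_{r_c})\|_2\le\sqrt{1+\delta_s}\,L,\qquad f(\bm g)\ge(\sqrt{r+1}-1)L .
\]
For $\tau=\Psi(\bH)/f(\bm g)\in(0,1]$ we have $\Psi(\bH-\tau\bH_{r_c})=0$. The case already proved gives
\[
\|\bH\|_F\le\gamma^{-1}\|\A(\bH)\|_2+\big(1+\sqrt{1+\delta_s}/\gamma\big)\tau L .
\]
Finally, $\tau L\le\Psi(\bH)/(\sqrt{r+1}-1)$.
\end{proof}

We can now prove the main theorem. As in \cite{CZ}, the extremal maps are multiples of the orthogonal projection onto a hyperplane.

\begin{theorem}\label{main}
Let $r\ge1$ and $s\ge r+2$ be integers.
\begin{enumerate}
\item[(a)] If $\delta_s<\delta^*(r,s)$, then every $\X^o$ of rank at most $r$ is the only stationary point, and the unique global minimizer, of \eqref{P0} with $\bm b=\A(\X^o)$.
\item[(b)] Suppose that $3s\ge4r+1+\sqrt{4r+1}$. Let $j$ be the largest minimizer in \eqref{thr}, and let $m,n\ge r+j$. Then there are a map with $\delta_s=\delta^*(r,s)$ and a matrix $\X^o$ of rank $r$ for which \eqref{P0} has a stationary point $\Y$ with $f(\Y)>f(\X^o)$. For every $\delta>\delta^*(r,s)$, there is an example with $\delta_s<\delta$ in which such a point $\Y$ is a strict local minimizer.
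\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Lemma~\ref{robust}, $\Psi(\bH)\ge\|\bH\|_F/C$ on $\ker\A$. Apply Theorem~\ref{nsp}.

(b) We first show that $\omega_j\ge r$. Note that $j\ge k+1\ge3$ and that
\[
\Delta:=\omega_{j+1}^2-\omega_j^2\le2\omega_j .
\]
For $j\ge4$ this follows from $\Delta=2j+2-2\big((j+1)^{3/2}-j^{3/2}\big)\le2j+2-3\sqrt j$. For $j=3$ it reads $6\sqrt3-8\le6-2\sqrt3$. Suppose that $\omega_j<r$. Since $2\sqrt j=1+\sqrt{4\omega_j+1}$, the hypothesis on $s$ gives $3k\ge\omega_j+2\sqrt j$, that is, $\omega_j+k\ge2(j-k)$. Hence
\[
\omega_j^2+rk\ge\omega_j(\omega_j+k)\ge(j-k)\Delta .
\]
The inequality between the outer terms is equivalent to $\ell_{j+1}\ge\ell_j$, which contradicts the choice of $j$.

Now let $0<\beta\le r/\omega_j$, so that $\beta\le1$. Define the $m\times n$ matrices
\[
\X^o=\diag(-\bm I_r,0,0),\qquad\Y=\diag(0,\beta\bm I_j,0),\qquad\bH=\Y-\X^o,
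\]
and put
\[
\ell'=\frac{(j-k)\beta^2}{r+j\beta^2},\qquad
\A(\X)=\sqrt{\frac2{1+\ell'}}\ \operatorname{vec}\Big(\X-\frac{\langle\X,\bH\rangle}{\|\bH\|_F^2}\bH\Big).
\]
If $\rank(\X)\le s$, von Neumann's trace inequality gives
\[
\langle\X,\bH\rangle^2\le(r+k\beta^2)\|\X\|_F^2=(1-\ell')\|\bH\|_F^2\|\X\|_F^2 .
\]
Therefore $\delta_s\le(1-\ell')/(1+\ell')$.

The feasible set of \eqref{P0} is the line $\X(\tau)=\X^o+\tau\bH$, and $\Y=\X(1)$. Near $\tau=1$,
\[
f_{\Y}(\X(\tau))=r|1-\tau|+\beta\omega_j\tau,\qquad f(\X(\tau))=f_{\Y}(\X(\tau))+O\big((1-\tau)^2\big).
\]
Thus $\Y$ is stationary, and it is a strict local minimizer when $\beta\omega_j<r$.

For $\beta=r/\omega_j$ we have $\ell'=\ell$ and $f(\Y)=r>r-\sqrt r=f(\X^o)$. So $\delta_s\le\delta^*(r,s)$, and equality holds by (a). Taking $\beta$ slightly smaller proves the last assertion.
\end{proof}

The threshold admits simple bounds, which make comparisons easy.

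\begin{corollary}\label{bounds}
For $s\ge r+2$,
\begin{equation}\label{sandwich}
\Big(1+\frac r{(\sqrt{s-r}-1)^2}\Big)^{-1/2}<\delta^*(r,s)<\sqrt{1-\frac rs}.
\end{equation}
In particular, the conclusion of Theorem~\ref{main}(a) holds for every $r\ge1$ if $\delta_{4r}\le0.722$. It also holds whenever \eqref{LZgen} does.
\end{corollary}
\begin{proof}
For $\alpha>0$, let $\ell(\alpha)$ be the maximum of $(x-k)/(x+\alpha x^2)$ over real $x>k$. A vanishing discriminant gives $(1-\ell(\alpha))^2=4\alpha k\,\ell(\alpha)$. Hence
\[
\frac{1-\ell(\alpha)}{1+\ell(\alpha)}=\Big(1+\frac1{\alpha k}\Big)^{-1/2}.
\]
For $j>k$ we have $\omega_j>(1-k^{-1/2})j$. So $\ell<\ell(\alpha)$ for $\alpha=(1-k^{-1/2})^2/r$, which is the lower bound in \eqref{sandwich}. Next let $x$ be the maximizer for $\alpha=1/r$, and let $j=\lceil x\rceil$. Then $\omega_j<x\le j$, so $\ell_j>\ell(1/r)$. This is the upper bound.

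For $s=4r$, the lower bound increases with $r$ and exceeds $0.75$ at $r=3$. For $r=1$ and $r=2$, the minimum in \eqref{thr} is attained at $j=6$ and $j=12$, with values $0.722\ldots$ and $0.779\ldots$. Here it suffices to compare neighboring integers, since $1/\ell_j$ is a convex function divided by a positive affine one.

Finally, assume \eqref{LZgen}, and let $s$ be the smaller of the two orders appearing there. Then $s-r\ge q\ge2$ and $\delta_s<c_q/(1+c_q)$. With $c=(\sqrt{s-r}-1)/\sqrt r>c_q$, the lower bound in \eqref{sandwich} is $c/\sqrt{1+c^2}>c_q/(1+c_q)$.
\end{proof}

By \eqref{sandwich}, the threshold approaches the Cai--Zhang bound as $r\to\infty$ with $s/r$ fixed, but stays strictly below it at every finite rank. We turn next to noisy data and to matrices that are only approximately of low rank.

\begin{theorem}\label{noisy}
Let $\delta_s<\delta^*(r,s)$, and let $\X^o$ be any matrix satisfying \eqref{data}. Then every stationary point $\Y$ of \eqref{Pe} satisfies
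\[
\|\Y-\X^o\|_F\le\frac{2\epsilon}\gamma+2C\,\|\X^o-\X^o_r\|_* ,
\]
with $\gamma$ and $C$ as in \eqref{const}.
\end{theorem}
\begin{proof}
Put $\bH=\Y-\X^o$. The Lipschitz property of $\Psi$ and Lemma~\ref{slope} give, for every $\bm G\in\G(\Y)$,
\begin{equation}\label{approx}
\Psi(\bH)\le\Psi(\Y-\X^o_r)+\|\X^o_{r_c}\|_*\le\langle\bm G,\Y-\X_r^o\rangle+\|\X^o_{r_c}\|_*\le\langle\bm G,\bH\rangle+2\|\X^o_{r_c}\|_* .
\end{equation}
Since $\X^o$ is feasible, \eqref{kkt1} yields $\Psi(\bH)\le2\|\X^o_{r_c}\|_*$. Also $\|\A(\bH)\|_2\le2\epsilon$. Now apply Lemma~\ref{robust}.
\end{proof}

The constants do not depend on $m$ or $n$, and $C$ is of order $1/(\gamma\sqrt r)$. The residual $\X^o-\X^o_r$ is measured in the nuclear norm. This is also what the proofs in \cite{LZ} give, although the statements there display the Frobenius norm.

The same lemmas control DCA from an arbitrary feasible starting point.

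\begin{corollary}\label{dca}
Let $\delta_s<\delta^*(r,s)$, $\rank(\X^o)\le r$ and $\bm b=\A(\X^o)\ne0$. Let $\X^{(0)}$ be feasible for \eqref{P0}, and let $\X^{(i+1)}$ minimize $f_{\X^{(i)}}$ over the feasible set. Then $\X^{(i)}=\X^o$ for all
\[
i>2C^2\|\A\|\,\big(f(\X^{(0)})-f(\X^o)\big)/\|\bm b\|_2 .
\]
\end{corollary}
\begin{proof}
Put $\Z_i=\Z(\X^{(i)})$, and suppose that $\bH=\X^{(i+1)}-\X^o\ne0$. Optimality gives $\W\in\partial\|\X^{(i+1)}\|_*$ with $\langle\W-\Z_i,\bH\rangle\le0$. Lemmas~\ref{slope} and~\ref{robust} give $\langle\W-\Z_{i+1},\bH\rangle\ge\|\bH\|_F/C$. Hence $\|\Z_i-\Z_{i+1}\|_F\ge1/C$, and
\[
f(\X^{(i)})\ge f_{\X^{(i)}}(\X^{(i+1)})=f(\X^{(i+1)})+\tfrac12\|\X^{(i+1)}\|_F\|\Z_i-\Z_{i+1}\|_F^2\ge f(\X^{(i+1)})+\frac{\|\bm b\|_2}{2C^2\|\A\|}.
\]
Since $\X^o$ is the global minimizer, the iterates reach it within the stated number of steps and cannot leave it.
\end{proof}

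\section{Main Results on Unconstrained Minimization}
The regularized model needs no stronger assumption than the constrained ones.

\begin{theorem}\label{reg}
Let $\delta_s<\delta^*(r,s)$, and let $\X^o$ be any matrix satisfying \eqref{data}. For every $\lambda>0$, every stationary point $\Y$ of \eqref{Pl} satisfies
\[
\|\Y-\X^o\|_F\le\frac\epsilon\gamma+\frac{\sqrt r\,\lambda}{\gamma^2}+\frac{C\epsilon^2}{4\lambda}+2\Big(C+\frac1{\sqrt r}\Big)\|\X^o-\X^o_r\|_* .
\]
\end{theorem}
\begin{proof}
Put $\bH=\Y-\X^o$, $z=\|\A(\bH)\|_2$ and $E=\|\X^o_{r_c}\|_*$. The matrix $\bm G$ in \eqref{kkt2} satisfies
\[
\lambda\langle\bm G,\bH\rangle=-\langle\A(\bH)-\bm\xi,\A(\bH)\rangle\le\epsilon z-z^2 .
\]
Inequality \eqref{approx} holds for any $\Y$, so
\begin{equation}\label{basic}
\lambda\Psi(\bH)+z^2\le\epsilon z+2\lambda E .
\end{equation}
In particular $\Psi(\bH)\le2E+\epsilon^2/(4\lambda)$.

Next, $-\Psi(\bH)\le\sqrt r\,z/\gamma$. This is trivial if $\Psi(\bH)>0$. Otherwise it follows from $-\Psi(\bH)\le\sqrt r\|\bH\|_F$ and Lemma~\ref{robust}. With $\eta=\epsilon+\lambda\sqrt r/\gamma$, inequality \eqref{basic} now gives $z^2\le\eta z+2\lambda E$. Therefore
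\[
z\le\eta+\frac{2\lambda E}\eta\le\eta+\frac{2\gamma E}{\sqrt r}.
\]
Insert the bounds on $z$ and $\Psi(\bH)$ into Lemma~\ref{robust}.
\end{proof}

\begin{remark}
The corresponding theorem of \cite{LZ} concerns global minimizers. It assumes that $r\ge6$ and, for an integer $t\ge2$,
\[
\delta_{tr}<\sqrt{\frac{t-1}{t-1+\theta_r^2}},\qquad\theta_r=\frac{\sqrt r+\sqrt2-1}{\sqrt r-\sqrt2-1}.
\]
For $s=tr$, the lower bound in \eqref{sandwich} is the same expression with $\theta_r$ replaced by $\sqrt k/(\sqrt k-1)\le\sqrt r/(\sqrt r-1)<\theta_r$. So the hypothesis of Theorem~\ref{reg} is weaker. Moreover, the error bound in \cite{LZ} contains a multiple of $\|\X^o\|_*$, whereas ours involves only $\|\X^o-\X^o_r\|_*$. In particular, if $\epsilon=0$ and $\rank(\X^o)\le r$, all stationary points of \eqref{Pl} lie within $\sqrt r\lambda/\gamma^2$ of $\X^o$. They therefore converge to the solution of \eqref{P0} as $\lambda\to0$.
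\end{remark}

\section{Conclusion}
Noise-free $L_{*-F}$ minimization has no spurious stationary point, for all targets of rank at most $r$, exactly when $\Psi$ is positive on $\ker\A\setminus\{0\}$. The condition $\delta_s<\delta^*(r,s)$ guarantees this, and it also gives stable recovery at all stationary points of the noisy and regularized models. The constant is best possible for every $r$ and every $s\ge(4r+1+\sqrt{4r+1})/3$. For smaller orders $s\ge r+2$ the condition remains sufficient, but we have not determined the exact threshold.

\begin{thebibliography}{99}
\bibitem{RFP} B. Recht, M. Fazel, and P. A. Parrilo, ``Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization,'' \emph{SIAM Rev.}, vol. 52, 2010.
\bibitem{CP} E. J. Cand\`es and Y. Plan, ``Tight oracle bounds for low-rank matrix recovery from a minimal number of random measurements,'' arXiv:1001.0339, 2010.
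\bibitem{DCA} T. Pham Dinh and H. A. Le Thi, ``Convex analysis approach to d.c. programming: Theory, algorithms and applications,'' \emph{Acta Math. Vietnam.}, vol. 22, 1997.
\bibitem{YLHX} P. Yin, Y. Lou, Q. He, and J. Xin, ``Minimization of $\ell_{1-2}$ for compressed sensing,'' \emph{SIAM J. Sci. Comput.}, vol. 37, 2015.
\bibitem{GCN} H. Ge, W. Chen, and M. K. Ng, ``New restricted isometry property analysis for $\ell_1-\ell_2$ minimization methods,'' \emph{SIAM J. Imaging Sci.}, vol. 14, pp. 530--557, 2021.
\bibitem{MLH} T.-H. Ma, Y. Lou, and T.-Z. Huang, ``Truncated $l_{1-2}$ models for sparse recovery and rank minimization,'' \emph{SIAM J. Imaging Sci.}, vol. 10, pp. 1346--1380, 2017.
\bibitem{Cai} Y. Cai, ``Minimization of the difference of nuclear and Frobenius norms for noisy low rank matrix recovery,'' \emph{Int. J. Wavelets Multiresolut. Inf. Process.}, vol. 18, 2020.
\bibitem{LZ} Y. Li and L. Zhang, ``RIP-based performance guarantee for low rank matrix recovery via $L_{*-F}$ minimization,'' arXiv:2308.03642, 2023.
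\bibitem{CZ} T. T. Cai and A. Zhang, ``Sparse representation of a polytope and recovery of sparse signals and low-rank matrices,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{WZW} W. Wang, F. Zhang, and J. Wang, ``Low-rank matrix recovery via regularized nuclear norm minimization,'' arXiv:1903.01053, 2019.
\bibitem{Zhang} R. Y. Zhang, ``Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO,'' arXiv:2608.29018, 2026.
\bibitem{TW} H. Tran and C. Webster, ``A class of null space conditions for sparse recovery via nonconvex, non-separable minimizations,'' arXiv:1710.07348, 2017.
\bibitem{LW} P.-L. Loh and M. J. Wainwright, ``Regularized $M$-estimators with nonconvexity: Statistical and algorithmic theory for local optima,'' \emph{J. Mach. Learn. Res.}, vol. 16, 2015.
\bibitem{MZ} A. D. McRae and R. Y. Zhang, ``Sharp recovery and landscape guarantees for the nonconvex matrix LASSO,'' arXiv:2604.19381, 2026.
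\bibitem{HJ} R. A. Horn and C. R. Johnson, \emph{Topics in Matrix Analysis}. Cambridge Univ. Press, 1991.
\bibitem{OMFH} S. Oymak, K. Mohan, M. Fazel, and B. Hassibi, ``A simplified approach to recovery conditions for low rank matrices,'' arXiv:1103.1178, 2011.
\bibitem{AS} A. A. Ageev and M. I. Sviridenko, ``Pipage rounding: A new method of constructing algorithms with proven performance guarantee,'' \emph{J. Comb. Optim.}, vol. 8, 2004.
\end{thebibliography}
\end{document}
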